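# Sample-based observability from subset sums of non-pathological shifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a polynomial factor, how far the irregular sampling scheme of Krauss, Lopez and Müller can be thinned. Their scheme measures an observable single-output system of order $n$ with invertible state matrix at the $2^d$ subset sums of $d=n-1$ non-pathological shifts. We allow more shifts and ask for the smallest fixed selection of subset sums that determines the state for all such systems and shifts. For $d=n-1$, no sample can be omitted. For $d\ge n$, the answer is $\exp(\Theta(n^2/d))$ up to a factor polynomial in $n$, and we find the exponent explicitly. For $d\ge 2n^2$, it lies between constant multiples of $n^2$ and $n^3\ln n$. The upper bounds use random selections and rest on an exact Littlewood–Offord inequality for the rows of the observability matrix.

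## I. INTRODUCTION

Output measurements can be costly, and their timing is often only partly under the designer's control. Laboratory tests on patients and sensors on a shared network are typical examples. One then needs to know which irregular sets of measurement instances determine the state, and how small such sets can be.

For continuous-time linear systems, [2] and [3] give a number of arbitrary samples that suffices in a given interval. The discrete-time problem was studied by Krauss, Lopez and Müller [1], for observable single-output systems of order $n$ with nonzero eigenvalues. They show that $n$ equidistant samples suffice if the spacing is not a pathological period. To permit irregular instances, they repeatedly adjoin to the current set a copy of itself, shifted by a freely chosen non-pathological amount [1, Sec. IV-C]. We call this the *doubling scheme*. It takes $2^{n-1}$ samples, and [1] leaves open whether less demanding irregular schemes exist.

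Subsequent work [4] concerns detectability of nonlinear systems. The bounds on zeros of recurrence sequences in [5], [6] give a sufficient number of arbitrary samples that depends only on $n$, but for systems with no pathological period at all, and this number far exceeds $2^{n-1}$. For a diagonal state matrix, the doubling scheme produces a Hadamard extension, whose rank is studied in [7] with all rows present. Closest to our method are the Littlewood–Offord inequalities of Griggs [8] and of Juškevičius and Šemetulskis [9], which concern finite subsets of groups. We know of no earlier lower bound for the doubling scheme and of no subexponential version of it.

In this paper, we keep the system class of [1] and its freedom in choosing the shifts. We allow $d$ shifts and measure only at selected subset sums. Let $N(n,d)$ be the size of the smallest selection that works for every system in the class and every choice of non-pathological shifts. Our main result is

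$$\ln N(n,d)=d\,\psi(n/d)+O(\ln n),\qquad d\ge n\ge2, \tag{1}$$

where

$$\psi(x)=\tfrac12\big[(1+x)\ln(1+x)+(1-x)\ln(1-x)\big].$$

Thus polynomially many samples suffice if and only if $d=\Omega(n^2/\ln n)$.

First, we find exactly how many arbitrary samples of the doubling scheme guarantee observability. Then, we prove lower bounds on $N(n,d)$. They give $N(n,n-1)=2^{n-1}$, so the count in [1] is optimal for its number of shifts. For $d=O(n)$, an exponential lower bound persists even if only systems without any pathological period are admitted. Finally, we show that random selections attain (1), and that $O(n^3\ln n)$ samples suffice for $d\ge2n^2$.

Section II fixes the setting, and Section III treats arbitrary samples. The lower bounds are proved in Section IV and the upper bounds in Section V. Section VI lists what remains open.

## II. PROBLEM FORMULATION

The contribution of a known input can be subtracted from the output, so we work with

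$$x(t+1)=Ax(t),\qquad y(t)=Cx(t),$$

where $A\in\mathbb R^{n\times n}$, $C\in\mathbb R^{1\times n}$ and $n\ge2$. A set of measurement instances gives *sample-based observability* if the corresponding rows $CA^t$ have rank $n$. A positive integer $h$ is a *pathological period* if two distinct eigenvalues of $A$ have the same $h$-th power.

Let $\Delta=(\Delta_1,\dots,\Delta_d)$ be a vector of positive integers, called *shifts*, and let $Q_d=\{0,1\}^d$. The doubling scheme measures at the instances $t_0+s\cdot\Delta$ for $s\in Q_d$. We make the following assumptions.

**Assumption 1.** The pair $(A,C)$ is observable.

**Assumption 2.** The matrix $A$ is invertible.

**Assumption 3.** No shift $\Delta_i$ is a pathological period.

A triple $(A,C,\Delta)$ satisfying all three is called *admissible*. Sums and differences of shifts may still be pathological. By Assumption 2, the rank does not depend on $t_0$, so we set $t_0=0$. Samples are counted by their vertices $s$, even if two instances coincide.

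**Definition 1.** A *pattern* is a set $S\subseteq Q_d$. It is *$n$-valid* if the rows $CA^{s\cdot\Delta}$, $s\in S$, have rank $n$ for every admissible triple of order $n$. For $d\ge n-1$, the smallest size of an $n$-valid pattern is denoted by $N(n,d)$.

The argument of [1] gives $N(n,n-1)\le2^{n-1}$. Since shifts can be left unused, $N(n,d)$ is nonincreasing in $d$. In [1], the first spacing is covered by the separate condition that $CA^t$ is never proportional to $C$ for $t\ge1$. We treat it as one of the shifts and return to that condition in Section IV-C.

Assumption 3 enters through the following form of the regular sampling result [1, Thm. 2].

**Lemma 1.** Let $(A,C,\Delta)$ be admissible. If a proper subspace $V\subset\mathbb R^{1\times n}$ satisfies $VA^{\Delta_i}=V$ for some $i$, then it contains no row $CA^t$.

*Proof.* The map $\lambda\mapsto\lambda^{\Delta_i}$ is injective on the spectrum of $A$ and has nonzero derivative there. By Hermite interpolation, $A$ is a polynomial in $A^{\Delta_i}$, so $VA\subseteq V$. If $V$ contained $CA^t$, it would contain the basis $CA^t,\dots,CA^{t+n-1}$. ∎

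One system will be used repeatedly. The *cyclic system* of order $n$ has $C=e_0$ and $e_jA=e_{j+1}$, where $e_j$, $j\in\mathbb Z/n\mathbb Z$, are the unit row vectors. It satisfies Assumptions 1 and 2, and its non-pathological periods are the integers coprime to $n$. Since $CA^t=e_t$, the rank of a set of samples is the number of residues modulo $n$ that it covers.

## III. ARBITRARY SAMPLES FROM THE DOUBLING SCHEME

In this section, we show that no admissible triple concentrates more rows in a subspace of given dimension than the cyclic system can.

### A. Binomial sums

For $d\ge0$, define

$$b_d(r)=\sum_{j\equiv r\ (\mathrm{mod}\ n)}\binom dj .$$

Let $F_d(k)$ be the sum of the $k$ largest of $b_d(0),\dots,b_d(n-1)$. This is a concave function of $k\in\{0,\dots,n\}$. Put

$$\beta=\min_r b_d(r),\qquad \rho=\rho(n,d)=2^{-d}\beta,\qquad r_0=\Big\lceil \frac{d-n}2\Big\rceil .$$

**Lemma 2.** The following hold.

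1. $F_{d+1}(k)=F_d(k-1)+F_d(k+1)$ for $0<k<n$.
2. $\beta=b_d(r_0)$. In particular, $\rho=2^{1-n}$ for $d=n-1$ and for $d=n$.
3. $\ln(1/\rho)=d\,\psi(n/d)+O(\ln d)$ for $d\ge n$, with an absolute constant.
4. $\rho\ge 1/(2n)$ for $d\ge n^2$.

*Proof.* See Appendix A.

### B. The exact bound

**Theorem 1.** Let $(A,C,\Delta)$ be admissible, and let $V\subseteq\mathbb R^{1\times n}$ be a subspace of dimension $k$. Then

$$\#\{s\in Q_d: CA^{s\cdot\Delta}\in V\}\le F_d(k). \tag{2}$$

In particular, any $2^d-\beta+1$ vertices of $Q_d$ give sample-based observability. Both bounds are best possible for all $n$, $d$ and $k$.

*Proof.* Denote the left side of (2) by $\nu_d(V)$. The cases $k=0$, $k=n$ and $d=0$ are immediate, because every row $CA^t$ is nonzero. We proceed by induction on $d$ and assume $0<k<n$.

Let $W=VA^{-\Delta_{d+1}}$. Splitting the vertices according to their last coordinate gives

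$$\nu_{d+1}(V)=\nu_d(V)+\nu_d(W).$$

If $W=V$, both terms vanish by Lemma 1. Otherwise, $V\cap W$ and $V+W$ have dimensions $k-j$ and $k+j$ for some $j\ge1$. A row in exactly one of $V,W$ lies in $V+W$, and a row in both lies in $V\cap W$ as well. Hence,

$$\begin{aligned}\nu_{d+1}(V)&\le\nu_d(V\cap W)+\nu_d(V+W)\\&\le F_d(k-j)+F_d(k+j)\\&\le F_d(k-1)+F_d(k+1)=F_{d+1}(k).\end{aligned}$$

Here we used the induction hypothesis, concavity and Lemma 2. This proves (2). The second claim follows from $F_d(n-1)=2^d-\beta$.

For the cyclic system with all $\Delta_i\equiv1\pmod n$, the row $e_r$ occurs exactly $b_d(r)$ times. The span of the $k$ most frequent rows gives equality in (2). ∎

For example, if $n=4$ and $d=6$, the numbers $b_d(r)$ are $16,12,16,20$. Any $53$ of the $64$ samples then suffice, whereas $52$ may not.

**Remark 1.** For the cyclic system and coordinate subspaces, (2) is Griggs's theorem [8]. The induction follows Kleitman's approach [10], in the form used for finite subsets of groups in [9]. Passing to sums and intersections of subspaces is familiar from linear versions of Kneser's theorem [11].

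We will use Theorem 1 in the following form: *a subspace of codimension $j$ misses at least a fraction $j\rho$ of the rows.*

## IV. LOWER BOUNDS ON THE NUMBER OF SAMPLES

From now on, $d\ge n-1$. A well-chosen pattern can be much smaller than an arbitrary one, and we now limit the possible saving. We write $|z|$ for the number of ones in $z\in Q_d$ and $\operatorname{dist}$ for the Hamming distance. The constants $c_1,c_2,c_3>0$ are absolute.

### A. Patterns valid for all shifts

We need Spencer's discrepancy theorem [12], see also [13]. It provides an absolute constant $\kappa$ with the following property. For any $m$ vectors $s\in Q_d$, with $d$ arbitrary, some $\varepsilon\in\{\pm1\}^d$ satisfies $|s\cdot\varepsilon|\le\kappa\sqrt m$ for all of them.

**Theorem 2.** For all $n\ge2$ and $d\ge n-1$,

$$N(n,d)\ge\max\{1/\rho,\ c_1n^2\}.$$

In particular, $N(n,n-1)=N(n,n)=2^{n-1}$.

*Proof.* Let $S$ be $n$-valid. For $z\in Q_d$, put $\varepsilon_i=1-2z_i$, so that

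$$s\cdot\varepsilon=\operatorname{dist}(s,z)-|z|. \tag{3}$$

Choose positive shifts with $\Delta_i\equiv\varepsilon_i\pmod n$. They are admissible for the cyclic system. Therefore, the numbers $\operatorname{dist}(s,z)$, $s\in S$, cover all residues modulo $n$, including $r_0$.

A fixed vertex $s$ satisfies $\operatorname{dist}(s,z)\equiv r_0$ for exactly $\beta$ vertices $z$. All $2^d$ vertices $z$ must be served, so $|S|\beta\ge2^d$.

Moreover, $s\cdot\varepsilon$ takes at least $n$ values on $S$ for every sign vector $\varepsilon$. Spencer's theorem gives $n\le2\kappa\sqrt{|S|}+1$, and hence $|S|\ge n^2/(16\kappa^2)$.

The last claim follows from Lemma 2 and $N(n,n)\le N(n,n-1)\le 2^{n-1}$. ∎

**Remark 2.** Regular sampling escapes this bound by using one shift many times. Suppose that each shift may be used up to $\mu$ times, so that $S\subseteq\{0,\dots,\mu\}^d$. Validity then still requires

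$$|S|\ge\tfrac12\exp\!\Big(\frac{(n-1)^2}{2d\mu^2}\Big).$$

Otherwise, Hoeffding's inequality yields signs with $|\sum_i\varepsilon_i(s_i-\mu/2)|<(n-1)/2$ for all $s\in S$. Then $s\cdot\varepsilon$ takes fewer than $n$ values on $S$, and the cyclic system is again a counterexample.

### B. Patterns adapted to the shifts

In the preceding proof, the shifts were chosen after the pattern. The next result shows that, in the worst case, knowing the shifts in advance helps very little.

**Theorem 3.** For all $n\ge2$ and $d\ge n-1$, there is a shift vector $\Delta$ with $2^d$ distinct subset sums and the following property. If $S\subseteq Q_d$ gives rank $n$ for every pair $(A,C)$ of order $n$ that is admissible with this $\Delta$, then

$$|S|\ge\max\{1/(n\rho),\ c_1n^2\}.$$

If $d=n-1$, then $S=Q_d$.

*Proof.* Assign distinct primes $q_z>n$ to the vertices $z\in Q_d$. By the Chinese remainder theorem, we can choose positive shifts with

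$$\Delta_i\equiv1-2z_i\pmod{q_z}\quad\text{for all } i \text{ and } z.$$

We can also make each shift larger than the sum of its predecessors, so that the subset sums are distinct.

Fix $z$ and write $q=q_z$. The numbers $\exp(\pi\sqrt{-1}\,(2j-n+1)/q)$, $0\le j<n$, are distinct and closed under conjugation. Hence, they are the eigenvalues of a real observable pair $(A,C)$. Its pathological periods are the multiples of $q$, so $(A,C,\Delta)$ is admissible.

Since $A^q=\pm I$, the rank is at most the number of residues of $s\cdot\Delta$ modulo $q$. By (3), $\operatorname{dist}(s,z)$ must take at least $n$ values on $S$. As $z$ was arbitrary, $|S|\ge c_1n^2$ follows as before.

Furthermore, for each $z$, some $s\in S$ has $\operatorname{dist}(s,z)\notin[r_0+1,r_0+n-1]$. A fixed $s$ does this for

$$\beta'=\sum_{j\le r_0}\binom dj+\sum_{j\ge r_0+n}\binom dj$$

vertices $z$, so $|S|\beta'\ge2^d$. We have $r_0\le d/2\le r_0+n$. Split both sums into blocks of $n$ terms, moving outward from $r_0$ and $r_0+n$. The first term of each block is its largest, and these first terms add up to $b_d(r_0)$. Thus $\beta'\le n\beta$. For $d=n-1$, we have $\beta'=1$. ∎

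### C. Systems without pathological periods

So far, the examples have been periodic. We now show that exponential growth is not caused by periodicity alone. By Lemma 1, the systems considered here also satisfy the additional condition of [1] that $CA^t$ is never proportional to $C$ for $t\ge1$.

**Theorem 4.** Suppose that $S\subseteq Q_d$ gives rank $n$ for all positive shifts and all systems of order $n$ that satisfy Assumptions 1 and 2 and have no pathological period.

1. If $d=n-1$, then $S=Q_d$.
2. If $n\ge4$ and $g=\lfloor(n-1)/3\rfloor$, then $|S|\ge\frac12\exp\big(g^3/(2d^2)\big)$.

*Proof.* We use a trinomial, a known source of recurrences with many zeros [14]. Let $L\ge\max\{d,n\}+2$ be even, let $\gamma$ be real and transcendental, and put

$$p(\lambda)=\lambda^L(\lambda-1)-\gamma .$$

All roots of $p$ are transcendental. They are simple, since $p'$ has only rational roots. If $\lambda$ and $\zeta\lambda$ are roots and $\zeta$ is a root of unity, then $(\zeta^{L+1}-1)\lambda=\zeta^L-1$. This forces $\zeta^{L+1}=\zeta^L=1$, and so $\zeta=1$.

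The polynomial $p$ has odd degree and at most three real roots. It therefore has a real factor of degree $n$. Let $(A,C)$ be an observable pair with this factor as characteristic polynomial. Then $A$ is invertible, has no pathological period, and satisfies $A^L=\gamma(A-I)^{-1}$.

Fix integers $i_0,j_0$ and consider integers $i,j$ with

$$i\ge i_0,\qquad j\le j_0,\qquad (i-i_0)+(j_0-j)\le n-2. \tag{4}$$

Then

$$CA^{i+jL}=\gamma^{j-j_0}\,CA^{i_0+j_0L}\,A^{i-i_0}(A-I)^{j_0-j}.$$

All these rows lie in the span of the $n-1$ rows $CA^{i_0+j_0L+l}$, $0\le l\le n-2$. It remains to find shifts for which every instance of $S$ has this form.

For the first claim, let $d=n-1$ and suppose that $z\notin S$. Set $\Delta_l=1$ if $z_l=1$ and $\Delta_l=L$ otherwise. Write $s\cdot\Delta=i+jL$, where $i$ and $j$ count the selected shifts of the two kinds. With $i_0=0$ and $j_0=d-|z|$, every $s\in S$ satisfies

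$$i+j_0-j=d-\operatorname{dist}(s,z)\le n-2 .$$

Thus (4) holds, a contradiction.

For the second claim, partition $\{1,\dots,d\}$ into $g$ nonempty blocks of size at most $2d/g$. Independently in each block $J$, mark one uniformly random index $l_J$. Give it the shift $L+1-|J|$, and give all unmarked indices the shift $1$. Then $s\cdot\Delta=i+jL$ with

$$i=\sum_J\Big(\sum_{l\in J}s_l-|J|\,s_{l_J}\Big),\qquad j=\sum_J s_{l_J}\in[0,g].$$

For fixed $s$, the $g$ summands of $i$ are independent and have mean zero. Each ranges over an interval of length at most $2d/g$. Hoeffding's inequality gives

$$\Pr(|i|\ge g)\le2\exp\big(-g^3/(2d^2)\big).$$

If $S$ were smaller than claimed, some marking would give $|i|<g$ for all $s\in S$. Then (4) holds with $i_0=1-g$ and $j_0=g$, again a contradiction. ∎

## V. SAMPLING SCHEMES WITH FEW SAMPLES

We now construct patterns that nearly attain Theorem 2. Each is drawn once and then works for all admissible systems and shifts simultaneously.

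A pattern is $n$-valid exactly when it meets the support of every function

$$f(s)=CA^{s\cdot\Delta}\xi,\qquad (A,C,\Delta)\text{ admissible},\quad \xi\ne0. \tag{5}$$

By Theorem 1, each such support has density at least $\rho$ in $Q_d$. To meet all of them, we count zero patterns, an idea that goes back to Heintz and Schnorr [15]. Two published facts are needed.

**Fact 1** [16]. The values of $m$ real polynomials of degree at most $D$ in $p$ variables exhibit at most $\binom{mD+p}{p}\le(mD+1)^p$ zero/nonzero patterns.

**Fact 2** [17]. Consider a family of subsets of $Q_d$, each of density at least $\epsilon$. Suppose that it has at most $\Pi$ distinct intersections with any set of at most $2M$ points, where $M>8/\epsilon$. Then $M$ independent uniform points miss some member of the family with probability at most $2\Pi\,2^{-\epsilon M/2}$.

### A. Any number of shifts

**Theorem 5.** Let $n\ge2$ and $d\ge n-1$. With probability at least $1-2^{-nd}$, a set of

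$$M=\big\lceil c_2\,nd\,\rho^{-1}\ln(d/\rho)\big\rceil$$

independent uniform vertices of $Q_d$ is $n$-valid.

*Proof.* After a change of coordinates, $C=(1,0,\dots,0)$ and $A$ is a companion matrix with $n$ free coefficients. By the Cayley–Hamilton theorem, $A^{\Delta_i}=P_i(A)$ with $\deg P_i<n$. Thus

$$f(s)=C\prod_{i:\,s_i=1}P_i(A)\,\xi .$$

For fixed $s$, this is a polynomial of degree at most $nd+1$ in the coefficients of $A$, the $P_i$ and $\xi$. There are $n(d+2)\le3nd$ variables, regardless of the size of the shifts.

Put $X=d/\rho\ge2$ and take $c_2\ge8$. Using $n\le2d$, we obtain $2M(nd+1)+1\le25c_2X^5$. By Facts 1 and 2, the binary logarithm of the failure probability is at most

$$1+3nd\log_2(25c_2X^5)-\tfrac12c_2\,nd\ln X .$$

This is at most $-nd$ for a sufficiently large absolute constant $c_2$. ∎

### B. Quadratically many shifts

For $d=2n^2$, Theorem 5 gives $O(n^4\ln n)$ samples. We save a factor of $n$ by showing that functions with small support can be described by fewer parameters.

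**Theorem 6.** Let $n\ge2$ and $d=2n^2$. With probability at least $1-2^{-n^2}$, a set of $M=\lceil c_3n^3\ln n\rceil$ independent uniform vertices of $Q_d$ is $n$-valid.

*Proof.* Let $f$ be as in (5), and let $\sigma$ be the density of its support. By Theorem 1 and Lemma 2, $\sigma\ge1/(2n)$.

Restrict the system to the smallest $A$-invariant subspace containing $\xi$, and let $k\le n$ be its dimension. The restricted triple is admissible. If $k=1$, then $f$ has no zeros, so we assume $k\ge2$.

The algebra $\mathcal A=\mathbb R[A]$ now has dimension $k$. The maps $Y\mapsto CY$ and $Y\mapsto Y\xi$ identify it with the row vectors and the states, respectively. Hence, the bilinear form $(Y,Z)\mapsto CYZ\xi$ on $\mathcal A$ is nondegenerate.

*Step 1: a basis with sparse coordinates.* Split $s=(u,v)$ into halves of length $n^2$, and write $A^{s\cdot\Delta}=Y_uZ_v$ accordingly. Let $\sigma(v)$ be the fraction of $u$ with $f(u,v)\neq0$.

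Apply Theorem 1 and Lemma 2 to the restricted system and the last $n^2$ shifts. They show that a subspace of $\mathcal A$ of codimension $j$ misses at least a fraction $j/(2n)$ of the $Z_v$. In particular, the $Z_v$ span $\mathcal A$.

Choose a basis $Z_{v_1},\dots,Z_{v_k}$ greedily, in order of increasing $\sigma(v)$. For every $\theta\ge0$ and uniform $v$,

$$\#\{l:\sigma(v_l)>\theta\}=\operatorname{codim}\operatorname{span}\{Z_v:\sigma(v)\le\theta\}\le2n\Pr(\sigma(v)>\theta).$$

Integrating over $\theta$ gives $\sum_l\sigma(v_l)\le2n\sigma$. In the dual basis $E_1,\dots,E_k$, we have

$$Y_u=\sum_l f(u,v_l)E_l .$$

Thus, on average over $u$, the element $Y_u$ has at most $2n\sigma$ nonzero coordinates.

*Step 2: a short description of $f$.* By averaging, there is a vertex $u^*$ whose $n^2$ neighbours have at most $2n^3\sigma$ nonzero coordinates in total. The element belonging to its $i$-th neighbour is $Y_{u^*}G_i$, where $G_i=A^{(1-2u_i^*)\Delta_i}$. Therefore, in the basis $Y_{u^*}^{-1}E_l$, the matrices $G_1,\dots,G_{n^2}$ have at most $2n^3\sigma$ nonzero coordinates in total.

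Exchanging the two halves gives a vertex $v^*$, a second basis and matrices $G_{n^2+1},\dots,G_d$ with the same property. With $z=(u^*,v^*)$ and $\xi'=A^{z\cdot\Delta}\xi$,

$$f(s)=C\prod_{i:\,s_i\ne z_i}G_i\ \xi'. \tag{6}$$

*Step 3: counting.* Fix $\epsilon\ge1/(2n)$ and consider all $f$ with $\epsilon\le\sigma\le2\epsilon$. Put $\ell=\lfloor8n^3\epsilon\rfloor$. There are at most $n\,2^{d}(2n^3+1)^\ell$ choices of $k$, $z$ and the positions of the nonzero coordinates.

For each choice, write $A$ in companion form and the $2k$ basis elements as polynomials in $A$ of degree less than $k$. Then (6) is a polynomial of degree at most $d(n+1)+1$ in at most $2n^2+2n+\ell$ variables. Since $n^2\le2n^3\epsilon$, Fact 1 allows us to apply Fact 2 with

$$\ln\Pi=O\big(n^3\epsilon\ln(nM)\big).$$

For sufficiently large $c_3$, the probability of missing one of these supports is therefore at most $2^{-\epsilon M/4}\le2^{-M/(8n)}$. Fewer than $2n$ values $\epsilon=2^j/(2n)$ cover all possible densities. A union bound gives the claim, after enlarging $c_3$ if necessary. ∎

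**Remark 3.** For uniformly random patterns, the number of samples in Theorem 6 is optimal up to a factor $O(\ln^2n)$. This is shown in Appendix B.

### C. The optimal number of samples

Combining the lower and upper bounds yields the result announced in the introduction.

**Corollary 1.** For all $d\ge n\ge2$,

$$\ln N(n,d)=d\,\psi(n/d)+O(\ln n)$$

with an absolute constant, and

$$\frac{n^2}{2d}\le d\,\psi(n/d)\le\frac{n^2\ln2}{d}.$$

For $d\ge2n^2$, moreover, $c_1n^2\le N(n,d)\le\lceil c_3n^3\ln n\rceil$.

*Proof.* The bounds on $\psi$ follow from $\psi(x)=\sum_{j\ge1}x^{2j}/(2j(2j-1))$ and $\psi(1)=\ln2$. The last claim follows from Theorems 2 and 6 and monotonicity in $d$. It implies the first claim for $d\ge2n^2$, where $d\,\psi(n/d)<1$.

For $n\le d\le2n^2$, we have $\ln(1/\rho)\le d$. Theorems 2 and 5 then give $\ln N(n,d)=\ln(1/\rho)+O(\ln n)$, and Lemma 2 completes the proof. ∎

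For instance, one additional shift saves nothing, whereas $2n$ shifts lower the count from $2^{n-1}$ to $(3\sqrt3/4)^n\approx1.30^n$, up to a polynomial factor.

## VI. CONCLUSION

For observable single-output systems with invertible state matrix, we determined up to a polynomial factor how many subset sums of $d$ arbitrary non-pathological shifts must be measured. The $2^{n-1}$ samples of [1] are all needed for $d=n-1$. Additional shifts reduce the count, and it becomes polynomial once $d$ is of order $n^2/\ln n$.

Three questions remain. For $d\ge2n^2$, our bounds leave a gap between $n^2$ and $n^3\ln n$. The small patterns are obtained at random, and we have no explicit construction. Finally, for systems without pathological periods, the exponent $n^3/d^2$ of Theorem 4 matches the upper bound in order only for $d=O(n)$.

## APPENDIX

### A. Proof of Lemma 2

For $0\le k\le n$, let $I_{d,k}$ consist of the $k$ consecutive integers starting at $\lceil(d-k+1)/2\rceil$, as in [9]. Put $\tilde F_d(k)=\sum_{r\in I_{d,k}}b_d(r)$, so that $\tilde F_d(0)=0$ and $\tilde F_d(n)=2^d$.

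Let $0<k<n$. If $I_{d+1,k}=[a,a+k-1]$, then $I_{d,k-1}=[a,a+k-2]$ and $I_{d,k+1}=[a-1,a+k-1]$. Pascal's rule $b_{d+1}(r)=b_d(r)+b_d(r-1)$ therefore gives

$$\tilde F_{d+1}(k)=\tilde F_d(k-1)+\tilde F_d(k+1).$$

The increments $\delta_d(k)=\tilde F_d(k)-\tilde F_d(k-1)$, $1\le k\le n$, satisfy

$$\delta_{d+1}(k)=\delta_d(k-1)+\delta_d(k+1),$$

where $\delta_d(0):=\delta_d(1)$ and $\delta_d(n+1):=\delta_d(n)$. Since $\delta_0=(1,0,\dots,0)$, induction shows that $\delta_d$ is nonincreasing in $k$.

The intervals $I_{d,k}$ are nested in $k$, so these increments list the numbers $b_d(r)$ in nonincreasing order. Hence $\tilde F_d=F_d$, proving the first claim. The residue missing from $I_{d,n-1}=[r_0+1,r_0+n-1]$ is $r_0$, proving the second.

For $d\ge n$, the largest term of $b_d(r_0)$ is $\binom d{r_0}$. Thus $\binom d{r_0}\le\beta\le(d+1)\binom d{r_0}$, and Stirling's formula gives the third claim.

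Finally, Fourier inversion and the inequality $\cos x\le e^{-x^2/2}$ on $[0,\pi/2]$ give, for $d\ge n^2$,

$$\rho\ge\frac1n\Big(1-\sum_{j=1}^{n-1}\Big|\cos\frac{\pi j}n\Big|^d\Big)\ge\frac1n\Big(1-2\sum_{j\ge1}e^{-\pi^2j^2/2}\Big)\ge\frac1{2n}.\qquad∎$$

### B. Bound in Remark 3

Let $n\ge4$ and $d=2n^2$, and suppose that $M\log_2(M+1)\le n^3/4$. We show that $M$ independent uniform vertices fail to be $n$-valid with probability at least $1-2^{-n^2}$.

Put $m=\lfloor n^2/\log_2(M+1)\rfloor$. The probability that some nonempty selection of at most $m$ of the vertices sums to zero modulo $2$ is at most $(M+1)^m2^{-d}\le2^{-n^2}$. Assume that this does not happen.

Let $q$ be the power of two with $n/2<q\le n$. For some $r$, at most $2M/q\le4M/n$ of the vertices satisfy $|s|\equiv r\pmod{q/2}$. There are thus at most $m$ of them, and they are linearly independent modulo $2$.

We can therefore choose $w\in Q_d$ such that the odd shifts $\Delta_i=1+(q/2)w_i$ send all these vertices to the residue $r$ modulo $q$. No sample then falls in the class $r+q/2$ modulo $q$, so the cyclic system of order $q$ has a nonzero state that is not seen. Adding $n-q$ observable modes with eigenvalues $2,3,\dots$ gives an admissible system of order $n$ for which the pattern fails. ∎
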